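# Learning two-layer ReLU dynamics from a single trajectory in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for learning systems of the form $dx_t=f^\star(x_t)\,dt+dw_t$ from one passively observed trajectory, where $w$ is a Brownian motion and $f^\star$ is a ReLU network with one hidden layer. The width is arbitrary, and the weights need only satisfy norm bounds. We assume no rank, separation or sign condition, and no mixing. The algorithm outputs ReLU networks that predict the drift for as long as the state remains in a given ball. Under a Lyapunov condition, these networks also simulate the system. Learning the same networks from independent Gaussian inputs with noisy labels is cryptographically hard, so the dependence in the data is what makes the problem tractable. The analysis has two parts: i) we construct statistics of short path segments whose means are moments of a *nonnegative* measure on the hidden directions, whatever the signs of the weights, and ii) we show that every neuron these statistics miss is negligible or is affine over most long stretches of the trajectory.

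## 1 Introduction

This paper concerns the system
$$dx_t=f^\star(x_t)\,dt+dw_t,\qquad f^\star(x)=v+Ax+\sum_{i=1}^k a_i\,\mathrm{relu}(\langle b_i,x\rangle+c_i), \tag{1}$$
where $x_t\in\mathbb R^d$, $x_0=0$, $w$ is a standard Brownian motion, and all the weights are unknown. It is the small-step form of the recursion
$$x_{j+1}=x_j+\Delta f^\star(x_j)+\sqrt\Delta\,\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,I). \tag{2}$$

Foster, Rakhlin and Sarkar (2020) asked which nonlinear systems can be learned from one trajectory with both little data and little computation. They answered the question for generalized linear systems $x_{j+1}=\sigma(\Theta^\star x_j)+\varepsilon_j$. There each neuron writes to its own coordinate of the state, so the neurons can be learned one at a time. A hidden layer makes the model a universal approximator and removes this structure. We address two questions.

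- Can dynamics with a hidden layer of arbitrary width be learned in polynomial time?
- Does the learned model remain accurate on the future of the trajectory, even if the system does not mix?

### 1.1 On the cost of least squares

The obstacle is computational. The class in (1) has polynomially many parameters, and the statistical behavior of least squares over such classes is well studied (Foster et al., 2020; Ziemann and Tu, 2022). The objective, however, is not convex.

If the state may jump in one step, changing the estimator does not help. Write the state as $(\xi,y)$, let $g$ be a scalar network with one hidden layer, and consider
$$(\xi_{j+1},y_{j+1})=(0,g(\xi_j))+\varepsilon_j. \tag{3}$$
This system forgets its past in two steps, and its trajectory is a list of independent Gaussian examples of $g$ with Gaussian label noise. Learning $g$ from such examples is hard under standard lattice assumptions (Li, Zadik and Zampetakis, 2025; see also Song, Zadik and Bruna, 2021). An efficient algorithm for (1) therefore has to use the correlation between nearby times. Thinning the trajectory into nearly independent samples discards exactly this information.

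### 1.2 Contributions

Our main result, Theorem 3, is that every system (1) can be learned to mean squared error $\epsilon$ with polynomial trajectory length and running time. The polynomial depends on $d$, $k$, $1/\epsilon$, and bounds on the weights and the state. The proof rests on three observations.

- Pairing two measurements of the drift near one kink squares the weight of that neuron. This prevents cancellation between different kinks, even though the measurement noise also moves the state (Theorem 1).
- Moments of polynomially high order can be estimated and manipulated implicitly, using time-ordered products of increments. They reveal the direction of every frequently visited kink (Theorem 2).
- A diffusion that touches a kink spends a nonnegligible time near it in expectation. Undetected kinks are therefore rarely touched, and an affine term can track their effect.

### 1.3 Related work

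Efficient algorithms for generalized linear systems are due to Foster et al. (2020), Sattar and Oymak (2022) and Jain et al. (2021). The last paper shows that recovering all the weights of a stable ReLU system can take exponentially many samples, which motivates our focus on prediction and simulation. Guarantees for richer classes, including neural network drifts and piecewise affine dynamics, assume access to a nonconvex empirical risk minimizer (Ziemann and Tu, 2022; Oga and Koike, 2024; Block, Simchowitz and Tedrake, 2023). We compare with algorithms for independent data at the end of Section 3.1.

Dependent data is known to ease computation for DNF formulas under random walks (Bshouty et al., 2005) and for Markov random fields under Glauber dynamics (Gaitonde, Moitra and Mossel, 2025). In particular, Bshouty et al. use correlated pairs of examples to estimate sums of squared Fourier coefficients. Our positivity argument is in that spirit.

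Several other ingredients have precedents. Building a subspace of high-order tensors one factor at a time comes from matrix product state tomography (Cramer et al., 2010) and implicit moment methods (Liu and Li, 2022; Diakonikolas and Kane, 2025). Time-ordered products are discrete path signatures, which Papavasiliou and Ladroue (2011) used for parameter estimation. Identity (9) below is related to the duality formula for diffusion bridges of Roelly and Thieullen (2005). We justify reuse of the data by a description-length argument as in Dwork et al. (2015).

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean on vectors and tensors, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $\mathsf n_t$ for the density of $\mathcal N(0,t)$ and $\mathsf n_t^{(j)}$ for its $j$th derivative. The letter $c$ denotes absolute constants. Running time counts real arithmetic operations, with symmetric eigendecomposition treated as a polynomial-time primitive.

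## 2 Kinks, Positivity, and Recovery

We make one assumption on the network.

**Assumption 1.** In (1), $\|b_i\|=1$, $|c_i|\le W$, $\|v\|\le W$ and $\|A\|_{\rm op}+\sum_i\|a_i\|\le W$. The learner knows $W\ge1$ and the bound $k$ on the width.

Thus $f^\star$ is $W$-Lipschitz and $\|f^\star(0)\|\le 2W^2$. Put $u_i(x)=\langle b_i,x\rangle+c_i$, and call the hyperplane $\{u_i=0\}$ the *kink* of neuron $i$.

To see where positivity comes from, average $\|f^\star(x+z)-f^\star(x)\|^2$ over a smooth distribution of $x$, with $z$ small. An isolated kink contributes a term proportional to $\|a_i\|^2|\langle b_i,z\rangle|^3$, with the same sign for every neuron. Along a diffusion, the short increment $z$ is nearly Gaussian whatever the law of $x$. Two difficulties remain. We see $f^\star$ only through the motion of the state, and nearly coincident kinks can still interfere.

Throughout this section, fix a radius $R\ge1$, an accuracy $\alpha\in(0,1/2)$ and a small length $r>0$. Set
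$$J=\lceil400d^2/\alpha^2\rceil,\qquad N=(2J+2)^2,\qquad \Omega=(4kW/\alpha)^2 .$$

**Definition 1 (Clusters).** Join neurons $i$ and $j$ if $\|(b_i,c_i)\mp(b_j,c_j)\|\le r^{5/2}$ for one of the two signs. A *cluster* $C$ is a connected component of this graph. Let $b_C,c_C,u_C$ be those of a fixed member of $C$, and define
$$a_C=\sum_{i\in C}a_i,\qquad \lambda_C(x)=\mathbf 1\{\|x\|\le2R\}\;\mathsf n_{r^2}\big(u_C(x+r^2f^\star(x))\big).$$

The average of $\lambda_C$ along the trajectory is a smoothed occupation density at the kink. Clusters appear only in the analysis.

**Definition 2 (Window statistic).** A *window* is a time interval $[t_0,t_0+r^2+r^6]$. For each window, draw $\nu$ independently and uniformly from $[1/(2J\Omega),\,2J\Omega]$, and set $\rho=r^5/\nu$. We take $r$ small enough that $4\rho^2\le r^6$. Define the rescaled path
$$B_s=(x_{t_0+r^2+\rho^2s}-x_{t_0+r^2})/\rho,\qquad s\in[0,4],$$
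and the vectors
$$h=2B_1-B_2,\qquad g_l=\sqrt N\,(B_{2+l/N}-B_{2+(l-1)/N})\quad(1\le l\le N),\qquad g_\star=B_4-B_3.$$
For a level $\ell\le J$, put $q=2\ell+2$ and
$$S_q=\binom Nq^{-1/2}\sum_{l_1<\dots<l_q}g_{l_1}\otimes\dots\otimes g_{l_q}.$$
Given a unit tensor $\varphi$ of order $2\ell$, let $Q$ be the $d\times d$ matrix obtained by contracting the first $2\ell$ indices of $S_q$ with $\varphi$. Set
$$Y=(-1)^\ell\big(\mathrm{tr}(Q)I-2Q\big)g_\star,\qquad Z=\langle h,Y\rangle,\qquad X(\varphi)=\mathbf 1\{\|x_{t_0}\|\le2R\}\,\rho^{-5}\,\mathrm{clip}(Z),$$
where clip truncates to $[-r^{-90},r^{-90}]$.

The vectors $h$ and $g_\star$ are the two measurements of the drift. The tensor $S_q$ probes the displacement between them.

**Theorem 1 (Positivity).** *There is $P=(dkWR/\alpha)^c$ such that the following holds for $r\le1/P$ and $\ell\le J$. There are functions $w_{C,\ell}\ge0$ such that, for every $x$ and every unit tensor $\varphi$ of order $2\ell$,*
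$$\Big|\mathbb E[X(\varphi)\mid x_{t_0}=x]-\sum_C w_{C,\ell}(x)\,\langle\varphi,b_C^{\otimes2\ell}\rangle\Big|\le P\sqrt r .$$
*Moreover, $w_{C,\ell}\ge\lambda_C/P$ for every cluster with $\|a_C\|\ge\alpha$.*

The proof expands the law of the path to second order in the drift. For Brownian motion, $h$ is independent of the path from time $2$ onward, which makes the first-order term negligible. In the second-order term, the first measurement sees $a_i$ *reflected* across its kink. The matrix $\mathrm{tr}(Q)I-2Q$ applies the same reflection to the second measurement, so their product is a squared norm. Finally, the random scale $\rho$ rules out cancellation within a cluster whose total weight is not small.

### 2.1 Recovery of the hidden directions

Algorithm 1 builds subspaces $V_\ell\subseteq(\mathbb R^d)^{\otimes\ell}$, each of dimension at most $k$, that nearly contain the relevant tensors $b_C^{\otimes \ell}$. It then extracts directions from $V_J$ by sampling. For this it uses the vectors
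$$y_{m,m',\pm}=(e_m\pm e_{m'})/(2\sqrt d),\qquad m,m'\in[d],$$
which satisfy $\sum yy^\top=I$.

> **Algorithm 1** Direction recovery
>
> 1. **Input:** $n$ consecutive windows. Set $V_0=\mathbb R$.
> 2. **For** $\ell=1,\dots,J$:
>    - Take the product orthonormal basis $\{\psi\}$ of $V_{\ell-1}\otimes\mathbb R^d$.
>    - Let $\widehat M_{\psi\psi'}$ be the average of $X(\psi\otimes\psi')$ over the windows, rounded to the nearest multiple of $r$. Symmetrize $\widehat M$.
>    - Let $V_\ell$ be spanned by its top $k$ eigenvectors, or by all of them if there are fewer. Break ties by a fixed rule.
> 3. **For** each basis tensor $\psi$ of $V_J$, repeat $\lceil2\log(k/\alpha)\rceil$ times:
>    - Draw indices $\iota_1,\dots,\iota_J$ with probability $\langle\psi,y_{\iota_1}\otimes\dots\otimes y_{\iota_J}\rangle^2$.
>    - Let $D_{mm'}$ be $d$ times the frequency of $(m,m',+)$ minus $d$ times the frequency of $(m,m',-)$.
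>    - **Output** a top unit eigenvector of $D+D^\top$.

**Theorem 2 (Direction recovery).** *Let $\eta\in(0,1)$, $r\le(\alpha\eta/(dkWR))^c$ and $n\ge r^{-240}$. Algorithm 1 runs in time $n\cdot\mathrm{poly}(d,k,1/\alpha)$ and outputs at most $k\lceil2\log(k/\alpha)\rceil$ unit vectors. From any initial state, the following holds with probability at least $1-2\alpha$. For every cluster with $\|a_C\|\ge\alpha$ whose average of $\lambda_C$ over the $n$ window starts is at least $\eta$, some output is within $\alpha$ of $b_C$ or of $-b_C$.*

The length of the list does not depend on $\eta$. This lets us fix the size of the regression problem in the next section first, and choose the detection threshold afterward.

## 3 Algorithms for ReLU network dynamics

**Background: Regression with known directions.** If the directions $b_i$ were known, a grid over the offsets would turn learning into linear regression. Theorem 2 supplies only the directions of frequently visited kinks. Another neuron may have a large effect on the drift, for example if the state crosses its kink once and never returns. Between visits to its kink, however, that neuron is affine. We therefore refit the model periodically.

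### 3.1 Algorithm and guarantees

For a list $\mathcal L$ of unit vectors, let $\mathcal F(\mathcal L)$ consist of the maps
$$x\mapsto v'+A'x+\sum_{b\in\mathcal L}\ \sum_{\kappa\in\alpha\mathbb Z,\ |\kappa|\le W+1}a_{b,\kappa}\,|\langle b,x\rangle+\kappa|$$
with $\|v'\|\le2W^2$, $\|A'\|_{\rm op}\le2W$ and $\sum\|a_{b,\kappa}\|\le W$. These are ReLU networks with one hidden layer, and they depend linearly on a parameter that lies in a convex set.

We divide time into *periods* of integer length $H$, during which the model is fixed. A *block* consists of $n_{\rm b}$ periods. An *epoch* consists of a whole number of blocks and is also tiled by $n$ windows. The trajectory has $n_{\rm e}$ epochs and total length $T$.

> **Algorithm 2** Learning ReLU network dynamics
>
> 1. Set $\mathcal L=\emptyset$.
> 2. **For** each epoch:
>    - **For** each block, reset $\hat f=0\in\mathcal F(\mathcal L)$. Then, **for** each period of the block:
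>      - Use $\hat f_t=\hat f$ at all times $t$ in the period.
>      - Draw $t$ uniformly from the first $H-\alpha^2$ time units of the period, and set $\hat y=(x_{t+\alpha^2}-x_t)/\alpha^2$.
>      - If $\|x_t\|\le R$, update $\hat f$ for the next period by a projected gradient step of size $n_{\rm b}^{-1/2}$ on $\frac12\|\hat f(x_t)-\hat y\|^2$.
>    - Run Algorithm 1 on the epoch and append its output to $\mathcal L$.

Let $\zeta=\inf\{t:\|x_t\|\ge R\}$.

**Theorem 3.** *Let Assumption 1 hold, and let $R\ge1$, $H\in\mathbb N$ and $\epsilon\in(0,1/2)$. With the parameters of Appendix C.1, both $T$ and the running time of Algorithm 2 are at most $(dkWRH/\epsilon)^c$. The network used in each period is computed before that period begins, and*
$$\mathbb E\left[\frac1T\int_0^{T\wedge\zeta}\|\hat f_t(x_t)-f^\star(x_t)\|^2\,dt\right]\le\epsilon .$$

Stability is needed only to keep the state in the ball. A continuous-time form of the Lyapunov condition of Foster et al. (2020) suffices. We allow an additive constant, so the system may have many attractors and mix exponentially slowly.

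**Proposition 1.** *Suppose that $2\langle Kx,f^\star(x)\rangle\le-\gamma\langle x,Kx\rangle+\beta$ for all $x$, where $K\succeq I$, $\gamma\in(0,1]$ and $\beta\ge0$. Then some $R$ polynomial in $d,k,W,H,1/\epsilon,\mathrm{tr}K,1/\gamma$ and $\beta$ gives $\mathbb P(\zeta\le T)\le\epsilon$ in Theorem 3.*

The next result gives out-of-sample guarantees for a single network.

**Corollary 1.** *Choose a period $[t_1,t_1+H]$ uniformly at random, and let $\hat f$ be its network.*

1. ***Simulation.*** *Compare the law of the true path on this period, given the past, with the law of the diffusion with drift $\hat f$ started at $x_{t_1}$. Their expected total variation distance is at most $\frac12\sqrt{H\epsilon}+\mathbb P(\zeta\le T)$.*
2. ***Stationary error.*** *Suppose that, from every initial state in the ball of radius $R$, the law of $x_t$ is within $\delta$ of a distribution $\pi$ in total variation for all $t\in[H/2,H]$. Then*
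$$\mathbb E\int_{\|x\|\le R}\|\hat f-f^\star\|^2\,d\pi\le2\epsilon+100W^4R^2\big(\delta+2\,\mathbb P(\zeta\le T)\big).$$

The algorithm reads the path at polynomially many times, and it also applies in discrete time.

**Proposition 2.** *Let the data follow (2), with $1/\Delta\in\mathbb N$ and $\Delta\le(\epsilon/(dkWRH))^c$. Place $x_j$ at time $j\Delta$ and join consecutive states by independent Brownian bridges. Then Theorem 3 holds for the resulting path, with $2\epsilon$ in place of $\epsilon$.*

These results establish polynomial complexity only. The exponents are very large, and we claim no optimal rate. We also rely on isotropic Gaussian noise and on small steps, so Theorem 3 does not replace the guarantees for generalized linear systems with unit steps. By (3), some restriction of the latter kind is necessary once there is a hidden layer.

**Detailed comparison with related work.** For independent examples, the polynomial-time algorithms of Ge et al. (2019) and Bakshi, Jayaram and Woodruff (2019) require symmetric or Gaussian inputs and full-rank weights, so that $k\le d$. For arbitrary weights and Gaussian inputs, Diakonikolas and Kane (2024) take time $(dk/\epsilon)^{O(k)}$. Fully polynomial time under Gaussian inputs was recently obtained for positive output weights (Diakonikolas et al., 2026; Zheng, 2026), and for a fixed number of negative output weights with exact labels (arXiv:2612.46329). Chen, Klivans and Meka (2021) allow arbitrary signs, but evaluate the network exactly at points of their choice. Theorem 3 allows arbitrary signs, directions and width. The observations are noisy and passive, and the inputs are whatever the unknown system produces.

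## 4 Discussion

Much of the theory of learning from one trajectory aims to show that dependent data is no worse than independent data. For networks with one hidden layer, a finely sampled trajectory is computationally more useful.

Three questions remain. First, can the exponents be made practical? Second, what happens for smooth activations? Our argument uses the slow decay of the spectrum of a kink, and it does not apply to tanh. Third, can a second hidden layer be handled? A sufficiently large constant depth is cryptographically hard to learn even with label queries (Chen et al., 2022), so we expect some limit on depth.

## A Basic technical results

From now on we write $f=f^\star$. Let $\mathbb E_0$ denote expectation when $B$ is a standard Brownian motion on $[0,4]$. We use Girsanov's theorem, Gaussian integration by parts, and the orthogonality of Wiener chaoses of different orders.

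**Lemma 1.** *For fixed $p\ge2$, any initial state $x_0$ and $t\le1/W$,*
$$\Big\|\sup_{s\le t}\|x_s-x_0\|\Big\|_p\le c_p\big(t\|f(x_0)\|+\sqrt{dt}\big).$$

*Proof.* Grönwall's inequality bounds the supremum by $e^{Wt}(t\|f(x_0)\|+\sup_{s\le t}\|w_s\|)$. Apply Doob's inequality. ∎

**Lemma 2.** *Let $\|m\|\le1$, and let $e:\mathbb R^d\to\mathbb R^d$ be $\kappa$-Lipschitz with $e(0)=0$. The diffusion on $[0,4]$ started at zero with drift $m+e(\cdot)$ has density $L_0L_1$ with respect to Wiener measure, where*
$$L_0=\exp(\langle m,B_4\rangle-2\|m\|^2),\qquad L_1=\exp(M-\Sigma/2),$$
$$M=\int_0^4\langle e(B_s),dB_s-m\,ds\rangle,\qquad \Sigma=\int_0^4\|e(B_s)\|^2ds .$$
*Fix $p\ge2$, and suppose $\bar\kappa=\kappa\sqrt d$ is below a small constant depending on $p$. Under Wiener measure:*

1. *$\|L_0-1\|_p\le c_p\|m\|$. For $j\le3$, $L_0$ is within $c_p\|m\|^{j+1}$ in $L^p$ of a polynomial of degree $j$ in $B_4$.*
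2. *$\|M\|_p\le c_p\bar\kappa$ and $\|\Sigma\|_p\le c_p\bar\kappa^2$.*
3. *$\|L_1-1\|_p\le c_p\bar\kappa$ and $\|L_1-1-M-\frac12(M^2-\Sigma)\|_p\le c_p\bar\kappa^3$.*

*Proof.* The density is given by Girsanov's theorem for drifts of linear growth. Part 1 is Taylor's theorem.

Let $M_0=\int_0^4\langle e(B_s),dB_s\rangle$. We have $\Sigma\le\kappa^2\int_0^4\|B_s\|^2ds$ and $|M-M_0|\le2\|m\|\sqrt\Sigma$. The Burkholder–Davis–Gundy inequality then gives part 2.

For any fixed $t>0$, Jensen's inequality gives $\mathbb E_0\exp(t\Sigma)\le\mathbb E\exp(16t\kappa^2\chi_d^2)\le2$ when $\bar\kappa$ is small. Also $M\le M_0+1+\Sigma$ and $\mathbb E_0\exp(2tM_0-2t^2\Sigma)\le1$. By Cauchy–Schwarz, each fixed moment of $L_1$ is bounded. Part 3 now follows from part 2, Hölder's inequality, and the bounds
$$|\exp(z)-1|\le|z|\,(1+\exp z),\qquad |\exp(z)-1-z-z^2/2|\le|z|^3(1+\exp z).\qquad∎$$

**Lemma 3.** *Let $4\le q\le2J+2$ and $\gamma_q=\binom Nq^{1/2}N^{-q/2}$. Under Wiener measure:*

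1. *For every tensor $\psi$, the variable $\langle S_q,\psi\rangle$ lies in the chaos of order $q$ and has second moment $\|\psi\|^2$.*
2. *For a unit vector $b$, a real $z$ and $s'\in[3,4]$,*
$$\mathbb E_0\big[S_q\,\mathrm{relu}(z+\langle b,B_{s'}-B_2\rangle)\big]=\gamma_q\,\mathsf n^{(q-2)}_{s'-2}(z)\,b^{\otimes q}.$$
3. *$\frac1{2\sqrt{q!}}\le\gamma_q\le\frac1{\sqrt{q!}}$, and $\gamma_q|\mathsf n_t^{(j)}(z)|\le\exp(-z^2/16)$ for $t\in[1,4]$ and $j\le q$.*

*Proof.* Each summand of $\langle S_q,\psi\rangle$ is multilinear in $q$ independent standard Gaussian vectors, and summands with different index sets are orthogonal. This proves part 1.

For part 2, integrate by parts once in each of the $q$ vectors. Every summand gives $N^{-q/2}b^{\otimes q}$ times the $q$th derivative of $\mathrm{relu}*\mathsf n_{s'-2}$ at $z$, and $\mathrm{relu}''$ is the Dirac mass.

For part 3, $q!\gamma_q^2=\prod_{j<q}(1-j/N)\in[1/2,1]$ because $N\ge q^2$. The last bound follows from Cramér's inequality $|\mathrm{He}_j(z)|\le1.09\sqrt{j!}\exp(z^2/4)$ for Hermite polynomials. ∎

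**Lemma 4.** *Let $F(\omega)=\sum_j a_j\exp(\mathrm i\omega z_j)$ have at most $k$ terms, with $a_j\in\mathbb R^d$, $z_j\in\mathbb R$ and $\sum\|a_j\|\le W$. If $\|F(0)\|\ge\alpha$, then*
$$\int_{1/\Omega}^{\Omega}\|F(\omega)\|^2d\omega\ge\frac{\alpha^2}{4k^2\Omega}.$$

*Proof.* Let $\theta(z)=\max_j(1-|z-z_j|)_+$. Then $\theta(z_j)=1$ for all $j$, $\int\theta\le k$ and $\int(\theta')^2\le2k$. Fourier inversion gives $F(0)=\frac1{2\pi}\int\hat\theta F$.

On $|\omega|\le\Omega$ we use $|\hat\theta|\le k$. On $|\omega|>\Omega$, Cauchy–Schwarz and Plancherel give $\int|\hat\theta|\le(8\pi k/\Omega)^{1/2}$. Since $\|F\|\le W$ and $\|F(-\omega)\|=\|F(\omega)\|$,
$$\alpha\le k\int_{1/\Omega}^\Omega\|F\|+\frac{2kW}{\sqrt\Omega}=k\int_{1/\Omega}^\Omega\|F\|+\frac\alpha2 .$$
Apply Cauchy–Schwarz once more. ∎

## B Proofs from Section 2

In this appendix, $\lesssim$ and $O(\cdot)$ hide factors $(dkWR/\alpha)^c$, and never any dependence on $r$. In particular, $\rho\lesssim r^5\lesssim\rho$.

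### B.1 Proof of Theorem 1

For $\|x\|>2R$, take $w_{C,\ell}(x)=0$. Now fix $\|x\|\le2R$, $\ell$ and $\varphi$. Until Step 5 we also condition on $\rho$. Under Wiener measure, the coordinates of $Y$ lie in the chaos of order $q+1\ge5$, and $Z$ lies in the chaos of order $q+2\ge6$. By Lemma 3, all of them have $L^2$ norm $\lesssim1$.

**Step 1: Expansion in the drift.** Condition on $y=x_{t_0+r^2}$, which almost surely lies on no kink. Suppose first that $\|y-x\|\le1$. The path $B$ is the diffusion of Lemma 2 with
$$m=\rho f(y),\qquad e(z)=\rho\big(f(y+\rho z)-f(y)\big),$$
so $\|m\|\lesssim\rho$ and $\bar\kappa\lesssim\rho^2$. Hence
$$\mathbb E[Z\mid y]=\mathbb E_0\big[ZL_0\big(1+M+\tfrac12(M^2-\Sigma)\big)\big]+O(\rho^6).\tag{4}$$

Under the density $L_0$, the path is a Brownian motion with constant drift. The vector $h$ is then centered and independent of $(B_s)_{s\ge2}$. So the constant term in (4) vanishes, and so does the contribution of the part of $M$ on $[2,4]$.

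The part of $M$ on $[0,2]$ and the vector $h$ are jointly independent of $Y$. This part therefore contributes $O(\rho^2)\|\mathbb E_0[L_0Y]\|$. That is $O(\rho^6)$, because $Y$ is orthogonal to cubic polynomials and Lemma 2(1) applies.

For the remaining term, write
$$G(e)=\tfrac12L_0(M^2-\Sigma),\qquad I(e)=\tfrac12(M_0^2-\Sigma),\qquad M_0=\int_0^4\langle e(B_s),dB_s\rangle .$$
Let $e^\circ(z)=\rho^2\nabla f(y)z$. For both $e$ and $e^\circ$, Lemma 2 and the bound $|M-M_0|\le2\|m\|\sqrt\Sigma$ give
$$\|I\|_4\lesssim\rho^4,\qquad \|G-I\|_4\lesssim\rho^5 .$$
For $e^\circ$, both $M^2-\Sigma$ and $M_0^2-\Sigma$ have chaos order at most $4$. Thus $\mathbb E_0[ZI(e^\circ)]=0$. Replacing $L_0$ by its approximation of degree one shows that $\mathbb E_0[ZG(e^\circ)]=O(\rho^6)$.

The functionals for $e$ and $e^\circ$ agree almost surely unless $y+\rho B$ touches a kink. That event has Wiener probability at most $2\sum_i\exp(-u_i(y)^2/(8\rho^2))$. The fourth root of this bound is at most $2\chi(y)$, where
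$$\chi(y)=\sum_i\exp\big(-u_i(y)^2/(32\rho^2)\big).$$
Define $\Phi(y)=\mathbb E_0[ZI(e)]$. Hölder's inequality with exponents $(2,4,4)$ now gives
$$\mathbb E[Z\mid y]=\Phi(y)+O\big(\rho^6+\rho^5\chi(y)\big),\qquad|\Phi(y)|\lesssim\rho^4\chi(y).\tag{5}$$
The second bound does not involve $m$, so it also holds when $\|y-x\|>1$.

Next we account for clipping. For $\|y-x\|\le1$,
$$\mathbb E[|Z|^{4/3}\mid y]\le\|L_0L_1\|_3\,\|Z\|_2^{4/3}\lesssim1,$$
with norms under Wiener measure. Clipping therefore changes the conditional mean by $O(r^{30})=O(\rho^6)$. By Lemma 1, $\mathbb P(\|y-x\|>1)\lesssim r^{120}$, so that event also contributes $O(\rho^6)$. We conclude that
$$\mathbb E\,\mathrm{clip}(Z)=\mathbb E\Phi(y)+O\big(\rho^6+\rho^5\,\mathbb E\chi(y)\big).\tag{6}$$

**Step 2: Replacing $y$ by a Gaussian.** Let $x'=x+r^2f(x)$ and $\tilde y\sim\mathcal N(x',r^2I)$. Apply Lemma 2 to the path from time $t_0$, rescaled by $r$ in place of $\rho$. Under $L_0$ alone, $y$ has the law of $\tilde y$. By Cauchy–Schwarz, the $L^8$ norm of $L_1-1$ under this measure is $O(r^2)$. Hence, for any function $U$,
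$$|\mathbb EU(y)-\mathbb EU(\tilde y)|\lesssim r^2\|U(\tilde y)\|_{8/7}.$$
Each $u_i(\tilde y)$ has density at most $1/r$, so $\|\chi(\tilde y)\|_{8/7}\lesssim(\rho/r)^{7/8}\lesssim r^{7/2}$. Taking $U=\chi$ and $U=\Phi$, and using (5) and (6), we get
$$\rho^{-5}\,\mathbb E\,\mathrm{clip}(Z)=\rho^{-5}\,\mathbb E\Phi(\tilde y)+O(\sqrt r).\tag{7}$$

**Step 3: Computing the second-order term.** Split $M_0=M'+M''$ into its parts on $[0,2]$ and $[2,4]$. Then $I(e)$ is the sum of $M'M''$, a functional of $(B_s)_{s\le2}$, and a functional of $(B_s)_{s\ge2}$. The last two are uncorrelated with $Z$, because $Y$ and $h$, respectively, are centered and independent of them. Thus
$$\Phi(y)=\mathbb E_0\big[M'\langle h,\Psi(B_2)\rangle\big],\qquad\Psi(z)=\mathbb E_0[YM''\mid B_2=z].$$
The Itô isometry on $[3,4]$ gives
$$\Psi(z)=(-1)^\ell\int_3^4\mathbb E_0\big[(\mathrm{tr}(Q)I-2Q)\,e(B_{s'})\mid B_2=z\big]ds'.$$
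The affine part of $f$ contributes nothing here, and Lemma 3(2) evaluates each neuron. For $s\in[0,2]$, define
$$O_j=I-2b_jb_j^\top,\qquad \mathcal K_s(z)=(-1)^\ell\gamma_q\int_3^4\mathsf n^{(2\ell)}_{s'-s}(z)\,ds',$$
$$\psi_s(\xi)=\sum_j\langle\varphi,b_j^{\otimes2\ell}\rangle\,\mathcal K_s\big(u_j(\xi)/\rho\big)\,O_ja_j .$$
Then $\Psi_s(z):=\mathbb E_0[\Psi(B_2)\mid B_s=z]$ equals $\rho^2\psi_s(y+\rho z)$. By Lemma 3(3), both $|\mathcal K_s(z)|$ and $|\mathcal K_s'(z)|$ are at most $\exp(-z^2/16)$. The kernel is even and has a nonnegative Fourier transform:
$$\mathcal K_s(z)=\frac{\gamma_q}{2\pi}\int_3^4\!\!\int_{\mathbb R}\omega^{2\ell}\exp\big(-\omega^2(s'-s)/2+\mathrm i\omega z\big)\,d\omega\,ds'.\tag{8}$$

Let $\Lambda(s)=\min\{s,2-s\}$, so that $h=\int_0^2\Lambda'(s)\,dB_s$ and $\mathbb E_0[hB_s^\top]=\Lambda(s)I$ for $s\le2$. For the next calculation, mollify the copy of $f$ that appears in $M'$. Superscripts $l,l'$ denote coordinates. Gaussian integration by parts for the Itô integral gives
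$$\Phi(y)=\int_0^2\Lambda'(s)\,\mathbb E_0\big[\langle e,\Psi_s\rangle(B_s)\big]ds+\int_0^2\sum_{l,l'}\mathbb E_0\big[h^{l'}e^l(B_s)\,\partial_l\Psi^{l'}(B_2)\big]ds .$$
In the first integral, integrate by parts in $s$, using $\partial_s\Psi_s=-\frac12\nabla^2\Psi_s$, where $\nabla^2$ is the Laplacian. In the second, integrate by parts in $h$, which is uncorrelated with $B_2$. The result is
$$\Phi(y)=-\int_0^2\Lambda(s)\,\mathbb E_0\Big[\Big(\tfrac12\langle\nabla^2e,\Psi_s\rangle+\sum_{l,l'}(\partial_le^{l'}-\partial_{l'}e^l)\,\partial_l\Psi_s^{l'}\Big)(B_s)\Big]ds.\tag{9}$$

Let $\mu_s$ be the density of $\tilde y+\rho B_s\sim\mathcal N(x',(r^2+s\rho^2)I)$. Average (9) over $\tilde y$, return to the original coordinates, and move $\partial_l$ off $\psi_s$ by integration by parts. This yields
$$\rho^{-5}\mathbb E\Phi(\tilde y)=\int_0^2\Lambda(s)\int\Big[\mu_s\big\langle\tfrac12\nabla^2f-\nabla\mathrm{div}f,\ \psi_s\big\rangle+\sum_{l,l'}\partial_l\mu_s\,(\partial_lf^{l'}-\partial_{l'}f^l)\,\psi_s^{l'}\Big]d\xi\,ds .$$
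We may now remove the mollification. Indeed, $M'$ converges in $L^2$, and the derivatives of $f$ on the right are paired with Schwartz functions.

By Cauchy–Schwarz, the second term in the bracket contributes
$$\lesssim\sup_s\|\nabla\log\mu_s\|_{L^2(\mu_s)}\|\psi_s\|_{L^2(\mu_s)}\lesssim r^{-1}(\rho/r)^{1/2}\lesssim r .$$
For the first term, let $\delta_0$ be the Dirac mass. As distributions,
$$\tfrac12\nabla^2f-\nabla\mathrm{div}f=\tfrac12\sum_i\delta_0(u_i)\,O_ia_i .$$
Therefore
$$\rho^{-5}\mathbb E\Phi(\tilde y)=\frac12\int_0^2\Lambda(s)\sum_{i,j}\langle O_ia_i,O_ja_j\rangle\,\langle\varphi,b_j^{\otimes2\ell}\rangle\,T_{ij}(s)\,ds+O(r),\tag{10}$$
where
$$T_{ij}(s)=\int\mu_s\,\delta_0(u_i)\,\mathcal K_s(u_j/\rho)\,d\xi,\qquad |T_{ij}(s)|\le1/r .$$
Every term of (10) is unchanged if some $(b_i,c_i)$ is replaced by its negative.

**Step 4: Grouping by clusters.** Suppose first that $i$ and $j$ lie in different clusters. Choose signs so that the angle $\vartheta$ between $b_i$ and $b_j$ is at most $\pi/2$. Let $\xi_i$ be the projection of $x'$ onto $\{u_i=0\}$, so that $\|\xi_i\|\lesssim1$. We have
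$$\|b_i-b_j\|\le\sqrt2\sin\vartheta,\qquad|c_i-c_j|\le|u_j(\xi_i)|+\|b_i-b_j\|\,\|\xi_i\| .$$
Hence $r^{5/2}\lesssim\sin\vartheta+|u_j(\xi_i)|$.

Under $\mu_s$ conditioned on $u_i=0$, the variable $u_j$ is Gaussian with mean $u_j(\xi_i)$ and standard deviation $\sigma\ge r\sin\vartheta$. Since $\mathsf n_t(z)\le1/\max\{\sqrt t,|z|\}$,
$$|T_{ij}(s)|\le\frac1r\sqrt{16\pi}\,\rho\;\mathsf n_{\sigma^2+8\rho^2}\big(u_j(\xi_i)\big)\lesssim\frac{\rho}{r\cdot r^{7/2}}\lesssim\sqrt r .$$

Now consider one cluster $C$. Choose signs so that all its members are within $kr^{5/2}$ of $(b_C,c_C)$. Write $\xi=\xi_\perp+tb_C$ with $u_C(\xi_\perp)=0$. Under $\mu_s$, the coordinate $t\sim\mathcal N(u_C(x'),r^2+s\rho^2)$ is independent of $\xi_\perp$. For $i\in C$,
$$u_i(\xi)=\kappa_i(t-z_i),\qquad\kappa_i=\langle b_i,b_C\rangle,\qquad z_i=-u_i(\xi_\perp)/\kappa_i .$$
Here $|1-\kappa_i|\lesssim r^5$ and $\mathbb E|z_i|\lesssim r^{5/2}$. Integrating over $t$ gives, for $i,j\in C$,
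$$T_{ij}(s)=\mathbb E\Big[\kappa_i^{-1}\,\mathsf n_{r^2+s\rho^2}\big(z_i-u_C(x')\big)\,\mathcal K_s\big(\kappa_j(z_i-z_j)/\rho\big)\Big].$$

We make four replacements.

- Replacing the density factor by $\lambda_C(x)$ costs $O(r^{5/2}/r^2+\rho^2/r^3)$.
- Replacing $\kappa_i$ and $\kappa_j$ by $1$ costs $O(r^5/r)$, by the bound on $\mathcal K_s'$.
- Drawing $\xi_\perp$ from its law under $\mu_0$ costs $O(\rho^2/r^3)$, since the two laws are at total variation distance $O(\rho^2/r^2)$. After this, the law of $(z_i)$ depends on neither $s$ nor $\rho$.
- In the coefficient in (10), replacing $b_i$ and $b_j$ by $b_C$ costs $O(r^{5/2}/r)$. This turns $\langle O_ia_i,O_ja_j\rangle$ into $\langle a_i,a_j\rangle$.

Each cost is $O(\sqrt r)$. Together with (7), we obtain
$$\rho^{-5}\mathbb E\,\mathrm{clip}(Z)=\sum_C\langle\varphi,b_C^{\otimes2\ell}\rangle\,\frac{\lambda_C(x)}2\int_0^2\Lambda(s)\,\mathbb E\sum_{i,j\in C}\langle a_i,a_j\rangle\,\mathcal K_s\Big(\frac{z_i-z_j}\rho\Big)ds+O(\sqrt r).$$

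**Step 5: Positivity.** Let $F_C(\omega)=\sum_{j\in C}a_j\exp(\mathrm i\omega z_j/r^5)$. Insert (8) in the last display and average over $\nu$. This proves the first claim of the theorem, with
$$w_{C,\ell}(x)=\lambda_C(x)\frac{\gamma_q}{4\pi}\int_0^2\!\!\int_3^4\!\!\int_{\mathbb R}\Lambda(s)\,\omega^{2\ell}\exp\big(-\omega^2(s'-s)/2\big)\,\mathbb E\|F_C(\omega\nu)\|^2\,d\omega\,ds'\,ds .$$
This weight is nonnegative and does not depend on $\varphi$.

For the lower bound, restrict the integral to
$$\omega\in[\sqrt{2\ell},\sqrt{2\ell+1}],\qquad s\ge2-\tfrac1{2\ell},\qquad s'\le3+\tfrac1{2\ell}.$$
The integral of $\Lambda$ over this region is at least $c\ell^{-4}$. On the region, $\omega^2(s'-s)/2\le\ell+2$. So Lemma 3(3) and Stirling's formula give
$$\gamma_q\,\omega^{2\ell}\exp\big(-\omega^2(s'-s)/2\big)\ge\frac{(2\ell)^\ell\exp(-\ell-2)}{2\sqrt{(2\ell+2)!}}\ge c\ell^{-2}.$$
For each such $\omega$, the variable $\omega\nu$ has density at least $1/(4J^2\Omega)$ on $[1/\Omega,\Omega]$. Since $F_C(0)=a_C$, Lemma 4 applies to every realization of $(z_i)$ when $\|a_C\|\ge\alpha$. Hence $\lambda_C(x)\lesssim w_{C,\ell}(x)$. ∎

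### B.2 Proof of Theorem 2

**Concentration.** The algorithm computes at most $n_0=J(kd)^2$ averages. Since $|X|\le r^{-116}$, each rounded average takes at most $r^{-120}$ values. Each tensor it tests is determined by the earlier rounded averages. All tested tensors therefore belong to a fixed family of size at most $n_0r^{-120n_0}$.

Fix a member of this family. By Azuma's inequality, the average of $X(\varphi)$ is within $r$ of the average of its conditional means, except with probability $2\exp(-nr^{234}/8)$. A union bound makes this hold for the whole family with probability at least $1-\alpha$. We work on this event.

**The subspaces.** Let $\Pi_\ell$ be the projection onto $V_\ell$. At level $\ell$, put $t_C=(\Pi_{\ell-1}b_C^{\otimes(\ell-1)})\otimes b_C$, and let $\bar w_C$ be the average of $w_{C,\ell}$ over the window starts. By Theorem 1,
$$\|\widehat M-M\|_{\rm op}\le\delta,\qquad M=\sum_C\bar w_C\,t_Ct_C^\top,\qquad\delta\lesssim\sqrt r .$$
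The matrix $M$ is positive semidefinite of rank at most $k$. So every eigenvalue of $\widehat M$ after the first $k$ is at most $\delta$, and $\langle z,Mz\rangle\le2\delta$ for every unit $z\in V_{\ell-1}\otimes\mathbb R^d$ orthogonal to $V_\ell$. Because all the weights are nonnegative, it follows that
$$\bar w_C\|t_C-\Pi_\ell t_C\|^2\le2\delta\quad\text{for every }C .$$

For a cluster as in the theorem, $\bar w_C\ge\eta/P$ at every level. Also $\Pi_\ell t_C=\Pi_\ell b_C^{\otimes\ell}$. Thus $\|\Pi_\ell b_C^{\otimes\ell}\|^2$ decreases by at most $2P\delta/\eta$ per level, and by the choice of $r$,
$$\|b_C^{\otimes J}-\Pi_Jb_C^{\otimes J}\|^2\le2JP\delta/\eta\le0.01.\tag{11}$$

**Sampling.** Fix such a cluster and write $b=b_C$. Call an index sequence *good* if its matrix $D$ satisfies $\|D-bb^\top\|\le\alpha/2$. The output $\hat b$ minimizes $\|D-zz^\top\|$ over unit vectors $z$. For a good sequence, therefore,
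$$\min_\pm\|\hat b\mp b\|\le\|\hat b\hat b^\top-bb^\top\|\le\alpha .$$

Suppose we sampled from the tensor $b^{\otimes J}$. The indices would be independent, with
$$\langle b,y_{m,m',+}\rangle^2-\langle b,y_{m,m',-}\rangle^2=\langle b,e_m\rangle\langle b,e_{m'}\rangle/d .$$
So $\mathbb ED=bb^\top$ and $\mathbb E\|D-bb^\top\|^2\le d^2/J$. By Markov's inequality, the sequence would be good with probability at least $0.99$.

Let $\mathcal G$ be the sum of $(y_{\iota_1}\otimes\dots\otimes y_{\iota_J})(y_{\iota_1}\otimes\dots\otimes y_{\iota_J})^\top$ over good sequences. Then $0\preceq\mathcal G\preceq I$, and sampling from a unit tensor $\psi$ gives a good sequence with probability $\langle\psi,\mathcal G\psi\rangle$. By (11),
$$\mathrm{tr}(\Pi_J\mathcal G)\ge\|\mathcal G^{1/2}\Pi_Jb^{\otimes J}\|^2\ge(\sqrt{0.99}-0.1)^2\ge3/4 .$$
One draw from each basis tensor thus yields no good sequence with probability at most $\exp(-3/4)$. After the repetitions and a union bound over clusters, the failure probability is at most $\alpha$.

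**Running time.** We store each basis of $V_\ell$ by its coordinates in $V_{\ell-1}\otimes\mathbb R^d$. To compute an entry of $Q$, we must pair $S_q$ with a tensor $\psi\otimes\psi'\otimes e_m\otimes e_{m'}$. The inner product of this tensor with $z_1\otimes\dots\otimes z_q$ is a product $A_1(z_1)\cdots A_q(z_q)$ of known matrices of size at most $k$. Define
$$U_{j,l}=\sum_{l_1<\dots<l_j\le l}A_1(g_{l_1})\cdots A_j(g_{l_j}).$$
The recursion $U_{j,l}=U_{j,l-1}+U_{j-1,l-1}A_j(g_l)$ computes $U_{q,N}$ with $qN$ matrix products.

To sample from $\psi\in V_J$, contract its last index with each $y_\iota$. This gives elements of $V_{J-1}$ whose squared norms are the probabilities of $\iota_J$. Draw one, normalize it, and continue. ∎

## C Proofs from Section 3

In this appendix, $\lesssim$ and $O(\cdot)$ hide only factors $(2dkWR)^c$. On the ball of radius $R$, every $\hat f\in\mathcal F(\mathcal L)$ satisfies
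$$\|\hat f-f\|^2\le100W^4R^2.\tag{12}$$

### C.1 Proof of Theorem 3

Set
$$n_{\rm e}=\lceil(dkWRH/\epsilon)^c\rceil,\qquad\alpha=n_{\rm e}^{-2},\qquad n_{\rm b}=n_{\rm e}^{20},\qquad\eta=1/(n_{\rm e}n_{\rm b}H),$$
with $c$ a large constant. Choose a polynomially small $r\le\alpha$ that satisfies the requirements of Theorem 2 and Lemma 5 below, and for which $1/(r^2+r^6)$ is an integer. Let $n$ be the least integer above $r^{-240}$ such that $n$ windows make up a whole number of blocks. Every parameter is polynomially bounded, and hence so are $T$ and the running time. For the analysis, we continue the grid of windows beyond time $T$.

**Lemma 5 (Touching a kink).** *There is $P_0\lesssim1$ such that the following holds for $r\le1/P_0$. Let $\tau$ be a stopping time. On the event that $\|x_\tau\|\le R$ and $u_C(x_\tau)=0$,*
$$\mathbb E\Big[r^2\sum_{\text{window starts }t\in(\tau,\tau+1]}\lambda_C(x_t)\ \Big|\ \text{the past up to }\tau\Big]\ge1/P_0 .$$

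*Proof.* All expectations are conditional on the past up to $\tau$. By Lemma 1, there is $F$ with $d+W\le F\lesssim1$ that bounds the $L^2$ norm of $\|f(x_{\tau+t})\|$ for $t\le1/W$. Put $t_*=10^{-6}F^{-2}$ and assume $r^2\le10^{-5}t_*$. Let $t_1<\dots<t_m$ be the window starts in $(\tau,\tau+t_*]$, and let $U_j=u_C(x_{t_j})$.

The variable $u_C(x_{\tau+t})$ is within $tF$ in $L^2$ of an $\mathcal N(0,t)$ variable. Hence
$$\mathbb E|U_1|\le2r,\qquad\mathbb E|U_m|\ge0.75\sqrt{t_*},\qquad\|U_m\|_2\le1.1\sqrt{t_*}.$$
Let $j_*$ be the first $j$ with $\|x_{t_j}\|>2R$, or $m$ if there is none. By Markov's and Doob's inequalities, $\mathbb P(j_*<m)\le t_*F+2\sqrt{dt_*}\le0.01$. Cauchy–Schwarz then gives $\mathbb E|U_{j_*}|\ge0.6\sqrt{t_*}$.

Over one window,
$$U_{j+1}=u_C\big(x_{t_j}+r^2f(x_{t_j})\big)+rg+\mathrm{err},$$
where $g$ is a standard Gaussian independent of the past up to $t_j$, and $\mathbb E|\mathrm{err}|\le3r^2F+r^3$. The first term has absolute value at most $|U_j|+r^2\|f(x_{t_j})\|$. Also, for every real $z$,
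$$\mathbb E|z+rg|\le|z|+2r^2\mathsf n_{r^2}(z).$$
Summing the increments of $|U_j|$ over $j<j_*$, we obtain
$$0.6\sqrt{t_*}\le2r+2r^2\,\mathbb E\sum_j\lambda_C(x_{t_j})+5t_*F .$$
Thus $r^2\,\mathbb E\sum_j\lambda_C(x_{t_j})\ge\sqrt{t_*}/4$. ∎

At the start of a block, call a cluster *small* if $\|a_C\|<\alpha$. Otherwise call it *found* if $\mathcal L$ contains a vector within $\alpha$ of $\pm b_C$, and *missing* if not. A block is *bad* if, before time $\zeta$, the path touches $\{u_C=0\}$ during the block for some missing cluster $C$.

**Step 1: Few blocks are bad.** Fix an epoch and a cluster $C$. Let $\mathcal O(t)$ be the sum of $r^2\lambda_C$ over the window starts from the beginning of the epoch through time $t$. Call a block a *surprise* if the path touches $\{u_C=0\}$ in it, and the first such time $\tau$ satisfies $\tau<\zeta$ and $\mathcal O(\tau)<\eta nr^2$.

Add up the sums in Lemma 5 over all surprises. Blocks have length at least one, so each window is counted at most twice. All counted windows start within one time unit after the last surprise, or earlier. Since $\lambda_C\le1/r$, the total is at most
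$$2(\eta nr^2+2/r)\le4\eta nr^2 .$$
By Lemma 5, the expected number of surprises is therefore $O(\eta nr^2)$. The epoch has at least $nr^2/(n_{\rm b}H)$ blocks. So the expected fraction of blocks that are a surprise for some cluster is $O(\eta n_{\rm b}H)$.

With probability at least $1-2\alpha n_{\rm e}$, the conclusion of Theorem 2 holds in every epoch. On this event, consider a bad block that is not a surprise for the missing cluster it touches. The average of $\lambda_C$ over that epoch is at least $\eta$, so $C$ is found in all later epochs. Such blocks therefore occur in at most $k$ epochs. The expected fraction of bad blocks is
$$O\big(\eta n_{\rm b}H+\alpha n_{\rm e}+1/n_{\rm e}\big)=O(1/n_{\rm e}).\tag{13}$$

**Step 2: A comparator for each block.** Write $\mathrm{relu}(u_i)=(u_i+|u_i|)/2$, and replace $|u_i|$ by $|u_C|$ for $i\in C$. On the ball of radius $R$, this changes $f$ by $O(r^{5/2})$. The nonlinear part is now $\frac12\sum_Ca_C|u_C|$. We modify it as follows.

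- Delete the small clusters.
- For a found cluster, replace $|u_C|$ by a feature whose direction and offset are each within $\alpha$ of those of $\pm u_C$.
- For a missing cluster, replace $|u_C|$ by $u_C$ or $-u_C$, according to the sign of $u_C$ at the start of the block.

The result $f^\circ$ belongs to $\mathcal F(\mathcal L)$ and is determined at the start of the block. Unless the block is bad,
$$\|f^\circ(x_t)-f(x_t)\|\lesssim\alpha\quad\text{at all times }t<\zeta\text{ in the block}.\tag{14}$$

**Step 3: Regression.** Within a block, let $\theta_j$, $\hat f_j$, $t_j$ and $\nabla_j$ be the parameter, network, sample time and gradient of period $j$. Let $\theta^\circ$ be the parameter of $f^\circ$. The periods with $t_j<\zeta$ form an initial segment of the block, and each of them performs an update. The regret bound for projected gradient descent (Zinkevich, 2003) gives
$$\sum_{j:\,t_j<\zeta}\langle\nabla_j,\theta_j-\theta^\circ\rangle\le\frac{\sqrt{n_{\rm b}}}2\|\theta^\circ\|^2+\frac1{2\sqrt{n_{\rm b}}}\sum_{j:\,t_j<\zeta}\|\nabla_j\|^2 .$$

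Condition on the past up to $t_j$, on the event $t_j<\zeta$. By Lemma 1, the label $\hat y$ has mean $f(x_{t_j})+O(\alpha)$ and second moment $O(\alpha^{-2})$. There are $O(n_{\rm e}\alpha^{-2})$ features, each of size $O(1)$. So $\|\nabla_j\|^2$ has conditional mean $O(n_{\rm e}\alpha^{-4})$. With all functions evaluated at $x_{t_j}$, the conditional mean of $\langle\nabla_j,\theta_j-\theta^\circ\rangle$ is
$$\langle\hat f_j-f,\ \hat f_j-f^\circ\rangle+O(\alpha)\ \ge\ \|\hat f_j-f\|^2-O\big(\|f^\circ-f\|+\alpha\big).$$
Using (12), (14) and $\|\theta^\circ\|\lesssim1$, we conclude that
$$\frac1{n_{\rm b}}\,\mathbb E\sum_{j:\,t_j<\zeta}\|\hat f_j(x_{t_j})-f(x_{t_j})\|^2\lesssim\frac{n_{\rm e}}{\alpha^4\sqrt{n_{\rm b}}}+\alpha+\mathbb P(\text{the block is bad}).$$

Each $t_j$ is independent of the path and of $\hat f_j$. It is uniform on all but a fraction $\alpha^2/H$ of its period. Hence the left side is within $O(\alpha^2)$ of the expected time-averaged error of the block, stopped at $\zeta$. Averaging over blocks and applying (13) bounds the quantity in the theorem by $O(1/n_{\rm e})$. This is at most $\epsilon$ by the choice of $n_{\rm e}$. ∎

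### C.2 Proofs of the remaining statements

**Proof of Proposition 1.** Put $b=\beta+\mathrm{tr}K$, $\kappa=\gamma/(4\|K\|_{\rm op})$ and $V(x)=\exp(\kappa\langle x,Kx\rangle)$. The generator of (1), applied to $V$, equals
$$\kappa V\big(2\langle Kx,f(x)\rangle+\mathrm{tr}K+2\kappa\|Kx\|^2\big)\le\kappa V\big(b-\tfrac\gamma2\langle x,Kx\rangle\big)\le\kappa b\exp(2\kappa b/\gamma).$$
Dynkin's formula at $T\wedge\zeta$ gives
$$\mathbb P(\zeta\le T)\le(1+T\kappa b)\exp\big(2\kappa b/\gamma-\kappa R^2\big).$$
Since $T\le(dkWRH/\epsilon)^c$, a polynomially large $R$ makes this at most $\epsilon$. ∎

**Proof of Corollary 1.** For part 1, condition on the past up to $t_1$, on the event $\zeta>t_1$, and stop both diffusions when they leave the ball. By Girsanov's theorem, the Kullback–Leibler divergence between the stopped laws is the conditional mean of
$$\frac12\int_{t_1}^{(t_1+H)\wedge\zeta}\|\hat f(x_t)-f(x_t)\|^2dt .$$
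By Theorem 3, its average is at most $H\epsilon/2$. Pinsker's and Jensen's inequalities give the term $\frac12\sqrt{H\epsilon}$. Removing the stopping, and including the event $\zeta\le t_1$, costs at most $\mathbb P(\zeta\le T)$ in total.

For part 2, the loss $\mathbf 1\{\|x\|\le R\}\|\hat f(x)-f(x)\|^2$ is fixed at time $t_1$ and is bounded as in (12). On $\zeta>t_1$, its mean under $\pi$ is within $100W^4R^2\delta$ of its conditional mean at each time in the second half of the period. The expected average loss over that half, stopped at $\zeta$, is at most $2\epsilon$. The event $\zeta\le t_1$ and the removal of the stopping each cost at most $100W^4R^2\,\mathbb P(\zeta\le T)$. ∎

**Proof of Proposition 2.** The interpolated path solves $dx_t=f(x_{\underline t})\,dt+dw_t$, where $\underline t=\Delta\lfloor t/\Delta\rfloor$. Compare its law with that of (1), both stopped at $T\wedge\zeta$. By Girsanov's theorem and Lemma 1, the Kullback–Leibler divergence is at most
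$$\frac{W^2}2\,\mathbb E\int_0^{T\wedge\zeta}\|x_t-x_{\underline t}\|^2dt\lesssim T\Delta,$$
with the expectation taken under (1). The loss in Theorem 3 is a function of the stopped path and the algorithm's randomness, and it is bounded by (12). By Pinsker's inequality, its mean changes by $O(\sqrt{T\Delta})\le\epsilon$. Periods begin at grid times, so each network uses only states of the chain that have already been observed. ∎
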